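# An Elementary Proof of the Excess Risk Bounds for Scaled Coupled Norms

Claude

*Autonomous unpublished manuscript*

**Scaled coupled norms are convex regularizers for completing two tensors that share a mode. Their excess risk is controlled by Rademacher complexity bounds due to Wimalawarne, Yamada, and Mamitsuka. The existing proof has two costly steps: it computes the dual of each coupled norm, and it calls on Latała's theorem on random matrices. In this letter, we give a proof that needs neither. We replace the dual norms by rearrangements of an inner product. We obtain the random matrix estimate from Jensen's inequality and the inclusion of a translated ball in a ball of twice the radius. The argument is self-contained and gives all five bounds for coupled higher-order tensors, for every scaling parameter and every pattern of observations, with explicit constants.**

## 1 Introduction

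Coupled tensor completion fills in two partially observed tensors by using the structure they have in common along a shared mode. Wimalawarne, Yamada, and Mamitsuka (2018) made the problem convex by means of *coupled norms*, which are assembled from trace norms of unfoldings. The same authors (2020) then added a weight on the coupled mode and brought in the square norm of Mu, Huang, Wright, and Goldfarb (2014) for higher-order tensors. We refer to the latter paper as WYM and quote it from the publisher's proofs. Its main theoretical result bounds the Rademacher complexity for a higher-order tensor coupled to a matrix (its theorem 1), with variants for other couplings (its theorems 2 to 5).

In this letter, we prove these five theorems from first principles. Each follows by writing one inner product in terms of the matrices that occur in the norm and applying a single lemma, whose proof takes a few lines.

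We first fix our notation. For a tensor $\mathcal W\in\mathbb R^{n_1\times\cdots\times n_K}$, the mode-$k$ unfolding is $W_{(k)}$, and $W_{[v]}$ is the reshaping with $n_1\cdots n_v$ rows and $n_{v+1}\cdots n_K$ columns. The matrix $[M;N]$ has $M$ and $N$ side by side. The entrywise inner product is $\langle\cdot,\cdot\rangle$, and the trace, operator, and Frobenius norms carry the subscripts tr, op, and F.

## 2 A Short Review of Scaled Coupled Norms and Their Complexity

Let $\mathcal W\in\mathbb R^{n_1\times\cdots\times n_K}$ and $\mathcal V\in\mathbb R^{n'_1\times\cdots\times n'_{K'}}$ with $n'_1=n_1$, and let $\gamma>0$. For two higher-order tensors, WYM use the norm

$$
\|\mathcal W,\mathcal V\|^{(1,\gamma)}_{([v],\mathrm O),([v'],\mathrm O)}
=\gamma\|[W_{(1)};V_{(1)}]\|_{\rm tr}+\|W_{[v]}\|_{\rm tr}+\|V_{[v']}\|_{\rm tr}.
\tag{2.1}
$$

When $\mathcal V$ is a matrix $V$, their norm $\|\mathcal W,V\|^{(1,\gamma)}_{([v],\mathrm O),(\mathrm O,\mathrm O)}$ is the case $K'=2$, $v'=1$ of equation 2.1.

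When $\mathcal V$ has three modes, there are overlapped, scaled latent, and mixed versions. Omitting the labels $(1,\gamma)$ and $([v],\mathrm O)$ that they share, these are

$$
\|\mathcal W,\mathcal V\|_{(\mathrm{O,O,O})}
=\|W_{[v]}\|_{\rm tr}+\gamma\|[W_{(1)};V_{(1)}]\|_{\rm tr}+\sum_{k=2}^3\|V_{(k)}\|_{\rm tr},
\tag{2.2}
$$

$$
\|\mathcal W,\mathcal V\|_{(\mathrm{S,S,S})}
=\|W_{[v]}\|_{\rm tr}+\inf_{\mathcal V^{(1)}+\mathcal V^{(2)}+\mathcal V^{(3)}=\mathcal V}
\left(\frac{\gamma\|[W_{(1)};V^{(1)}_{(1)}]\|_{\rm tr}}{\sqrt{n_1}}+\sum_{k=2}^3\frac{\|V^{(k)}_{(k)}\|_{\rm tr}}{\sqrt{n'_k}}\right),
\tag{2.3}
$$

$$
\|\mathcal W,\mathcal V\|_{(\mathrm{S,O,O})}
=\|W_{[v]}\|_{\rm tr}+\inf_{\mathcal V^{(1)}+\mathcal V^{(2)}=\mathcal V}
\left(\frac{\gamma\|[W_{(1)};V^{(1)}_{(1)}]\|_{\rm tr}}{\sqrt{n_1}}+\sum_{k=2}^3\|V^{(2)}_{(k)}\|_{\rm tr}\right).
\tag{2.4}
$$

The data are tensors $\mathcal X$ and $\mathcal Y$ of the same sizes as $\mathcal W$ and $\mathcal V$, observed on fixed index sets $P$ and $Q$. Let $\Sigma$ and $\Sigma'$ hold independent uniform signs on $P$ and $Q$, and zeros elsewhere. The Rademacher complexity of a nonempty bounded class $\mathsf H$ of pairs $(\mathcal W,\mathcal V)$ is

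$$
R_{P,Q}=\frac1d\,\mathbb E\sup_{\mathsf H}\left[\sum_{i\in P}\Sigma_i\,l(\mathcal X_i,\mathcal W_i)+\sum_{j\in Q}\Sigma'_j\,l(\mathcal Y_j,\mathcal V_j)\right].
$$

This quantity governs the transductive excess risk (El-Yaniv & Pechyony, 2007). WYM take $|P|=|Q|=2d$, but for us $d$ is only a normalization. We assume, as they do, that the loss $l$ is $\Lambda$-Lipschitz in the predicted value, over the values taken by the class. The contraction principle, proved in appendix C, gives

$$
R_{P,Q}\le\frac\Lambda d\,\mathbb E\sup_{\mathsf H}F,
\qquad F=\langle\Sigma,\mathcal W\rangle+\langle\Sigma',\mathcal V\rangle .
\tag{2.5}
$$

For a ball of a coupled norm, the right-hand side equals that of equation 5.5 in WYM. It is this right-hand side that we bound.

The theorems of WYM are stated for a ball of radius $B$, and their proofs replace $B$ by an expression in ranks and Frobenius norms. To make that step explicit, we say that $\mathsf H$ satisfies the *rank condition* if each of its members has

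- $\|\mathcal W\|_{\rm F}\le B_{\mathcal W}$ and $\|\mathcal V\|_{\rm F}\le B_{\mathcal V}$;
- $\operatorname{rank}W_{(k)}\le r_k$ and $\operatorname{rank}V_{(k)}\le r'_k$ for every mode $k$;
- $\operatorname{rank}[W_{(1)};V_{(1)}]\le r_{(1)}$.

We prove each bound for the whole ball of any radius and then give the radius that this condition supplies.

## 3 Limitations of Existing Proofs

Two steps account for most of the length and depth of the existing analysis.

**3.1 Dependence on Dual Norms.** Building on Tomioka and Suzuki (2013), WYM derive the dual of a coupled norm through a family of Schatten-type norms. The dual is an infimum, over decompositions of $\Sigma$ and $\Sigma'$, of a maximum of operator norms. It is estimated by trying particular decompositions, after which an expectation is moved inside a maximum. This last move needs a further argument, since in general $\mathbb E\max\ge\max\mathbb E$, although the repair costs only a constant factor.

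**3.2 Dependence on a General Random Matrix Theorem.** Following the analysis of matrix completion by Shamir and Shalev-Shwartz (2014), WYM bound the operator norms by the theorem of Latała (2005). That theorem covers arbitrary independent centered entries with finite fourth moments, and its proof is substantial.

Lighter tools are available for random signs. The covering argument (Tomioka & Suzuki, 2014; Vershynin, 2018) constructs nets, counts them by packing, controls the discretization error, and takes a union bound. The PAC-Bayesian argument (Catoni & Giulini, 2017; Zhivotovskiy, 2024; Aden-Ali, 2025) uses the variational formula for relative entropy. The moment argument of Dartois and McKenna (2026) computes high moments of projections on random unit vectors. None of these devices is needed here.

## 4 Proposed Method

We remove the two steps in turn.

**4.1 Rearranging the Inner Product.** A singular value decomposition $M=\sum_j s_ju_jw_j^\top$ gives

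$$
\langle A,M\rangle=\sum_j s_j\,u_j^\top Aw_j\le\|A\|_{\rm op}\|M\|_{\rm tr}.
\tag{4.1}
$$

Unfolding, reshaping, and concatenation only move entries around, so they preserve inner products. We can therefore write $F$ as a sum of at most three inner products with matrices that occur in the coupled norm. On a ball of radius $B$, every summand of the norm is at most $B$, and equation 4.1 applies directly. The minima in the bounds of WYM come from choosing among different ways of writing $F$.

**4.2 Averaging over a Translated Ball.** What remains is the following estimate.

**Lemma 1.** *Let $A$ be an $m\times n$ matrix with independent uniform signs in a fixed set of positions and zeros elsewhere. Then*

$$
\mathbb E\|A\|_{\rm op}\le5\sqrt{m+n}\le5(\sqrt m+\sqrt n).
$$

The proof is in appendix A. It uses the fact that $\|A\|_{\rm op}$ is exactly the average of $x^\top Ay$ over unit balls centered at the top singular vectors. These balls depend on $A$, but they always lie inside the fixed balls of radius 2.

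The estimate itself is classical. The closest proof we know is that of Zhivotovskiy (2024, proposition 2 of the arXiv version), who treats sample covariance matrices using uniform measures on translated and enlarged balls as posterior and prior. We use the same geometry, with an inclusion of sets in place of the variational formula. Bounding a maximum by the integral of an exponential is an older idea, found in Salem and Zygmund (1954).

## 5 Theoretical Analysis

We now state the bounds, which are proved in appendix B. We abbreviate

$$
\rho=\min\Big(\prod_{i\le v}r_i,\ \prod_{j>v}r_j\Big),\qquad
\rho'=\min\Big(\prod_{i\le v'}r'_i,\ \prod_{j>v'}r'_j\Big).
$$

We also name the value of $\sqrt m+\sqrt n$ for each $m\times n$ matrix that occurs in the norms:

$$
\begin{aligned}
D_{\rm c}&=\sqrt{n_1}+\sqrt{\textstyle\prod_{a\ge2}n_a+\prod_{b\ge2}n'_b},
&D_{[v]}&=\sqrt{\textstyle\prod_{i\le v}n_i}+\sqrt{\textstyle\prod_{j>v}n_j},\\
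D'_{(k)}&=\sqrt{n'_k}+\sqrt{\textstyle\prod_{b\ne k}n'_b},
&D'_{[v']}&=\sqrt{\textstyle\prod_{i\le v'}n'_i}+\sqrt{\textstyle\prod_{j>v'}n'_j}.
\end{aligned}
$$

**5.1 A Higher-Order Tensor and a Matrix.** We begin with the main result.

**Theorem 1.** *Suppose that $\|\mathcal W,V\|^{(1,\gamma)}_{([v],\mathrm O),(\mathrm O,\mathrm O)}\le B$ on $\mathsf H$. Then*

$$
R_{P,Q}\le\frac{10\Lambda B}{d}\min\Big\{\gamma^{-1}D_{\rm c},\ \max\big\{D_{[v]},\ \sqrt{n_1}+\sqrt{n'_2}\big\}\Big\}.
$$

*Under the rank condition, one may take*

$$
B=\gamma\sqrt{r_{(1)}}\,(B_{\mathcal W}+B_{\mathcal V})+\sqrt\rho\,B_{\mathcal W}+\sqrt{r'}\,B_{\mathcal V},
$$

*where $r'=\min(r'_1,r'_2)$ bounds the rank of $V$.*

This is theorem 1 of WYM, whose prefactor is $3\Lambda/(2d)$, with the unspecified constants set to $C_1=C_2=C_3=20/3$. The inequality holds for every $P$ and $Q$, so their qualification "with probability $1-\delta$" is not needed, either here or below.

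Lemma 1 asks for no more than the theorem contains. Take $\gamma=v=1$, $n_2=n'_2$, and $n_3=\cdots=n_K=1$. The ball then includes every pair $(0,V)$ with $\|V\|_{\rm tr}\le B/2$, so $\mathbb E\sup F\ge(B/2)\,\mathbb E\|\Sigma'\|_{\rm op}$. The stated bound on equation 2.5 thus implies $\mathbb E\|\Sigma'\|_{\rm op}=O(\sqrt{n_1}+\sqrt{n'_2})$.

**5.2 A Higher-Order Tensor and a Three-Mode Tensor.** The three norms for this case can be treated together.

**Theorem 2.** *Suppose that one of the norms in equations 2.2 to 2.4 is at most $B$ on $\mathsf H$. Then*

$$
R_{P,Q}\le\frac{15\Lambda B}{d}\,\Delta ,
$$

*and under the rank condition one may take $B=\beta$, where $\beta$ and $\Delta$ are given in Table 1.*

Table 1: Rank and Dimension Factors for Coupling with a Three-Mode Tensor.

| Norm | $\beta$ | $\Delta$ |
|---|---|---|
| $(\mathrm{O,O,O})$ | $\gamma\sqrt{r_{(1)}}(B_{\mathcal W}+B_{\mathcal V})+\sqrt\rho B_{\mathcal W}+(\sqrt{r'_2}+\sqrt{r'_3})B_{\mathcal V}$ | $\min\{\gamma^{-1}D_{\rm c},\ \max\{D_{[v]},\ \min(D'_{(2)},D'_{(3)})\}\}$ |
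| $(\mathrm{S,S,S})$ | $\gamma\sqrt{r_{(1)}/n_1}(B_{\mathcal W}+B_{\mathcal V})+\sqrt\rho B_{\mathcal W}$ | $\max\{\gamma^{-1}\sqrt{n_1}D_{\rm c},\ \sqrt{n'_2}D'_{(2)},\ \sqrt{n'_3}D'_{(3)}\}$ |
| $(\mathrm{S,O,O})$ | $\gamma\sqrt{r_{(1)}/n_1}(B_{\mathcal W}+B_{\mathcal V})+\sqrt\rho B_{\mathcal W}$ | $\max\{\gamma^{-1}\sqrt{n_1}D_{\rm c},\ \min(D'_{(2)},D'_{(3)})\}$ |

The three rows give theorems 2, 3, and 4 of WYM with every $C_i=10$. The last two rows are slightly stronger than their statements, which have one more nonnegative summand in $\beta$ and the additional entry $D_{[v]}$ in the maximum.

Two points of comparison need care. First, theorem 2 of WYM is printed with $B_{\mathcal W}$ and $B_{\mathcal V}$ interchanged in the uncoupled terms. This is a misprint: for a class with $\mathcal V=0$, the printed bound would tend to zero with $\gamma$. The two versions agree when a common constant bounds both Frobenius norms.

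Second, equation 2.3 is the form of the $(\mathrm{S,S,S})$ norm whose dual appears in their proof, while their section 4.2.2 uses one latent tensor for both modes 2 and 3. That variant is at least as large as equation 2.3, and our derivation of $\beta$ applies to it unchanged. Theorem 2 therefore covers both forms.

**5.3 Two Higher-Order Tensors.** The last bound uses the square norm on both tensors.

**Theorem 3.** *Suppose that the norm in equation 2.1 is at most $B$ on $\mathsf H$. Then*

$$
R_{P,Q}\le\frac{10\Lambda B}{d}\min\Big\{\gamma^{-1}D_{\rm c},\ \max\big\{D_{[v]},D'_{[v']}\big\}\Big\}.
$$

*Under the rank condition, one may take*

$$
B=\gamma\sqrt{r_{(1)}}\,(B_{\mathcal W}+B_{\mathcal V})+\sqrt\rho\,B_{\mathcal W}+\sqrt{\rho'}\,B_{\mathcal V}.
$$

This is theorem 5 of WYM with every $C_i=20/3$. Some limits in the rank products of their theorems 2 and 5 are misprinted, and we have read those products as in $\rho$ and $\rho'$.

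## 6 Conclusion

We have shown that the complexity bounds for scaled coupled norms of higher-order tensors need only the singular value decomposition, Jensen's inequality, the scaling of volume, and the inequality $\cosh s\le e^{s^2/2}$. Since no dual norm is computed, a new coupled norm can be analyzed by writing the inner product in terms of its own unfoldings. We have not tried to optimize the constants.

## Appendix A: The Operator Norm of a Partial Sign Matrix

**Proof of Lemma 1.** Let $U=\{(x,y)\in\mathbb R^m\times\mathbb R^n:\|x\|_2\le1,\ \|y\|_2\le1\}$ and let $t>0$. Choose $(u,w)\in U$ with $u^\top Aw=\|A\|_{\rm op}$. By bilinearity, the average of $x^\top Ay$ over $(u,w)+U$ is $u^\top Aw$. Since $(u,w)+U\subseteq2U$, Jensen's inequality gives

$$
\operatorname{vol}(U)\,e^{t\|A\|_{\rm op}}
\le\int_{(u,w)+U}e^{t x^\top Ay}\,dx\,dy
\le\int_{2U}e^{t x^\top Ay}\,dx\,dy .
\tag{A.1}
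$$

For each fixed $(x,y)\in2U$, independence and $1\le\cosh s\le e^{s^2/2}$ give

$$
\mathbb E\,e^{t x^\top Ay}\le\prod_{i,j}\cosh(tx_iy_j)\le e^{t^2\|x\|_2^2\|y\|_2^2/2}\le e^{8t^2}.
$$

We take expectations in equation A.1 and use $\operatorname{vol}(2U)=2^{m+n}\operatorname{vol}(U)$ to get

$$
e^{t\,\mathbb E\|A\|_{\rm op}}\le\mathbb E\,e^{t\|A\|_{\rm op}}\le2^{m+n}e^{8t^2}.
$$

With $t=\sqrt{m+n}/4$, this reads $\mathbb E\|A\|_{\rm op}\le(4\ln2+2)\sqrt{m+n}\le5\sqrt{m+n}$. $\square$

## Appendix B: Complexity Bounds for Coupled Higher-Order Tensors

Write $\Sigma_{\rm c}=[\Sigma_{(1)};\Sigma'_{(1)}]$. By lemma 1, the expected operator norms of $\Sigma_{\rm c}$, $\Sigma_{[v]}$, $\Sigma'_{[v']}$, and $\Sigma'_{(k)}$ are at most $5D_{\rm c}$, $5D_{[v]}$, $5D'_{[v']}$, and $5D'_{(k)}$, respectively.

**Proof of Theorems 1 and 3.** We work with equation 2.1; theorem 1 is the case $K'=2$, $v'=1$. On $\mathsf H$, each summand of the norm is at most $B$. Writing $F$ in two ways and applying equation 4.1, we get

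$$
F=\langle\Sigma_{\rm c},[W_{(1)};V_{(1)}]\rangle\le\gamma^{-1}B\,\|\Sigma_{\rm c}\|_{\rm op},
$$

$$
F=\langle\Sigma_{[v]},W_{[v]}\rangle+\langle\Sigma'_{[v']},V_{[v']}\rangle
\le B\big(\|\Sigma_{[v]}\|_{\rm op}+\|\Sigma'_{[v']}\|_{\rm op}\big).
$$

The right-hand sides do not depend on $(\mathcal W,\mathcal V)$, so

$$
\mathbb E\sup_{\mathsf H}F\le5B\min\big\{\gamma^{-1}D_{\rm c},\ D_{[v]}+D'_{[v']}\big\}.
$$

A sum of two terms is at most twice the larger one, and equation 2.5 gives the stated bound.

For the value of $B$, note that $\mathcal W\in E_1\otimes\cdots\otimes E_K$, where $E_k$ is the column space of $W_{(k)}$. The columns of $W_{[v]}$ lie in $E_1\otimes\cdots\otimes E_v$ and its rows lie in $E_{v+1}\otimes\cdots\otimes E_K$. Hence $\operatorname{rank}W_{[v]}\le\rho$, and likewise $\operatorname{rank}V_{[v']}\le\rho'$. The Cauchy-Schwarz inequality gives $\|M\|_{\rm tr}\le\sqrt{\operatorname{rank}M}\,\|M\|_{\rm F}$ for any matrix $M$. The three summands of equation 2.1 are therefore at most $\gamma\sqrt{r_{(1)}}(B_{\mathcal W}+B_{\mathcal V})$, $\sqrt\rho B_{\mathcal W}$, and $\sqrt{\rho'}B_{\mathcal V}$. $\square$

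**Proof of Theorem 2.** For $(\mathrm{O,O,O})$, the two bounds on $F$ above hold with $(k)$ in place of $[v']$, for either $k\in\{2,3\}$.

For the latent norms, we take a decomposition of $\mathcal V$ that attains the infimum. One exists because the objective is continuous and coercive. Each summand of the norm is again at most $B$. For $(\mathrm{S,S,S})$, this gives

$$
\begin{aligned}
F&=\langle\Sigma_{\rm c},[W_{(1)};V^{(1)}_{(1)}]\rangle+\sum_{k=2}^3\langle\Sigma'_{(k)},V^{(k)}_{(k)}\rangle\\
&\le B\Big(\gamma^{-1}\sqrt{n_1}\,\|\Sigma_{\rm c}\|_{\rm op}+\sum_{k=2}^3\sqrt{n'_k}\,\|\Sigma'_{(k)}\|_{\rm op}\Big).
\end{aligned}
$$

For $(\mathrm{S,O,O})$ and either $k\in\{2,3\}$, it gives

$$
\begin{aligned}
F&=\langle\Sigma_{\rm c},[W_{(1)};V^{(1)}_{(1)}]\rangle+\langle\Sigma'_{(k)},V^{(2)}_{(k)}\rangle\\
&\le B\big(\gamma^{-1}\sqrt{n_1}\,\|\Sigma_{\rm c}\|_{\rm op}+\|\Sigma'_{(k)}\|_{\rm op}\big).
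\end{aligned}
$$

In each case we take the supremum over $\mathsf H$, then the expectation, and keep the best of the resulting bounds. No bound has more than three terms, so $\mathbb E\sup_{\mathsf H}F\le15B\Delta$, and equation 2.5 applies.

The values of $\beta$ follow from $\|M\|_{\rm tr}\le\sqrt{\operatorname{rank}M}\,\|M\|_{\rm F}$ as before. In the latent norms, we choose $\mathcal V^{(1)}=\mathcal V$ and set the other latent tensors to zero. $\square$

## Appendix C: The Contraction Step

In WYM, equation 2.5 belongs to the setup that precedes the theorems. We include its standard proof (see Meir & Zhang, 2003) so that no step rests on a citation.

**Proof of Equation 2.5.** Fix one observed position, with sign $\sigma$, and condition on all other signs. For $h\in\mathsf H$, let $z(h)$ be the prediction at that position, $\phi(z(h))$ its loss, and $a(h)$ the sum of the remaining signed terms. Then

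$$
\begin{aligned}
\mathbb E_\sigma\sup_h\big[a(h)+\sigma\phi(z(h))\big]
&=\tfrac12\sup_{h,h'}\big[a(h)+a(h')+\phi(z(h))-\phi(z(h'))\big]\\
&\le\tfrac12\sup_{h,h'}\big[a(h)+a(h')+\Lambda|z(h)-z(h')|\big]\\
&=\mathbb E_\sigma\sup_h\big[a(h)+\sigma\Lambda z(h)\big].
\end{aligned}
$$

The last equality holds because the symmetry between $h$ and $h'$ lets us drop the absolute value. Repeating this at every observed position replaces each loss by $\Lambda$ times the prediction. $\square$
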